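# How big is too big? Sharp width thresholds for Bayesian ReLU and sinusoidal networks with bottlenecks

Claude

*Autonomous unpublished manuscript*

## Abstract

Infinite Bayesian networks have a fixed kernel, and Aitchison (2020) proposed inserting finite bottlenecks so that the kernel can be learned. We determine, up to constants, the most that bottlenecks can gain. Consider $P$ bounded datapoints, $Y$ outputs and $L$ bottlenecks of width $N\ge CP$, with the depth and the Gaussian noise level fixed and $P$ large. We prove that the largest gain in log-evidence per label over the infinite network, across all datasets, has order $\min(1,YPD^2/N)$. For ReLU units, $D=\log P$. For sinusoidal units, which give squared-exponential deep Gaussian processes, $D$ is $\log P$ divided by the $(L+1)$-fold iterated logarithm of $P$. The posterior output covariance approaches its infinite-width value in relative spectral norm, uniformly over datasets, if and only if $N/Y\gg PD^2$. The condition $N/Y\gg P$, which suffices for linear networks, is therefore not enough. We also use the upper bound to separate ReLU bottleneck networks from ordinary finite networks of the same width.

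---

When a Bayesian neural network is made infinitely wide, its top-layer kernel stops depending on the labels (Lee et al., 2018; Matthews et al., 2018). Aitchison (2020) argued that this is why infinite networks can underperform. He introduced infinite networks with finite bottlenecks as a tractable model that still learns its kernel, and analysed the linear case. There, the prior variance of the kernel scales as depth over width, and kernel learning disappears as $N/Y\to\infty$.

That analysis holds the dataset fixed, and it leaves open what a nonlinear network can do with its bottlenecks. Nonlinearity matters because it can magnify a slight distortion in a bottleneck. Stretching a feature by $1+\varepsilon$ stretches its $n$th power by $(1+\varepsilon)^n$, and the ReLU kernel contains arbitrarily high powers.

We begin with a toy dataset that exploits this magnification. We then show that, at fixed depth and noise level and for $N\ge CP$, no bounded dataset does better by more than a constant factor. We take two viewpoints. First, under the prior, we bound how far the kernel can move, even on exponentially rare events. The key step is a dimension-free bound on the relative change in a deep kernel when its inputs are linearly distorted. Second, under the posterior, we obtain matching upper and lower bounds on the evidence, and hence the width at which kernel learning stops. Just below this width, every bottleneck is nearly an isometry, and yet the network can gain a constant number of nats per label.

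## 1. Toy example

Place $P$ inputs on a circle, give each a private coordinate, and label them with a wave of frequency $n$:

$$x_i=\big(\sqrt\gamma\cos\theta_i,\ \sqrt\gamma\sin\theta_i,\ \sqrt{1-\gamma}\,e_i\big),\qquad y_i=\cos n\theta_i,\qquad \theta_i=2\pi i/P. \tag{1}$$

All $Y$ outputs receive the same labels. We call this the *circle dataset*.

Off the diagonal, the infinite network's kernel is a power series $\sum_r b_r\gamma^r\cos^r(\theta_i-\theta_j)$. The labels are an eigenvector, and only powers $r\ge n$ contribute to their eigenvalue. We tune $n$ and $\gamma$ so that this contribution is one, which leaves the wave only just visible to the infinite network. This can be done with $n$ of order $D$.

Now increase the variance of the weights attached to the first two input coordinates by a factor $1+\varepsilon$, where $\varepsilon\le 1/n$. This costs at most $N\varepsilon^2/2$ in Kullback–Leibler (KL) divergence. It raises the eigenvalue by at least a constant times $n\varepsilon$, so the log-likelihood rises by at least a constant times $YPn\varepsilon$. Optimising $\varepsilon$ suggests a gain per label of order

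$$\min(1,\ YPn^2/N).$$

This outline ignores the randomness in the bottlenecks. Appendix C.2 gives the proof.

## 2. Networks with bottlenecks

A *dataset* consists of nonzero inputs $x_1,\dots,x_P$ of norm at most one, in any dimension, and label vectors $y_1,\dots,y_Y\in\mathbb R^P$ with $|y_\nu|^2\le P$. Let $G_0$ be the Gram matrix of the inputs.

An infinite layer with nonlinearity $\phi$ acts on kernels by

$$\kappa(K)_{ij}=\mathbb E\,\phi(a_i)\phi(a_j),\qquad a\sim\mathcal N(0,K).$$

Bottleneck $\ell$ has $N$ channels, which are IID $\mathcal N(0,G_{\ell-1})$ given the earlier layers. In particular, the first bottleneck is $XW$ for a standard Gaussian weight matrix $W$. Aitchison's model can therefore be written as

$$G_\ell=\kappa\big(G_{\ell-1}^{1/2}S_\ell G_{\ell-1}^{1/2}\big),\qquad S_\ell=\tfrac1N V_\ell V_\ell^T,\qquad \ell=1,\dots,L,$$

where the $V_\ell$ are independent $P\times N$ standard Gaussian matrices. The infinite network has $S_\ell=I$, so its top-layer kernel is $\bar G=\kappa^L(G_0)$.

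We treat two nonlinearities. On kernels with unit diagonal, each acts entrywise through a function $k$ (Cho and Saul, 2009, for ReLU). We write $\log^{(m)}$ for the $m$-fold iterated logarithm.

| | $\phi(a)$ | $k(\rho)$ | $D$ |
|---|---|---|---|
| ReLU | $\sqrt2\max(a,0)$ | $\frac1\pi\big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\big)$ | $\log P$ |
| Sinusoidal | $\cos a+\sin a$ | $e^{\rho-1}$ | $\log P/\log^{(L+1)}P$ |

The sinusoidal network has $\kappa(K)_{ij}=\exp(K_{ij}-K_{ii}/2-K_{jj}/2)$. It is a deep Gaussian process with a linear first layer followed by squared-exponential layers.

With noise variance $\sigma^2>0$ and output covariance $\Sigma=G+\sigma^2I$, the log-likelihood is

$$\mathcal L(G)=-\tfrac12\sum_\nu y_\nu^T\Sigma^{-1}y_\nu-\tfrac Y2\log\det(2\pi\Sigma).$$

The evidences of the two networks are $p_N=\mathbb E e^{\mathcal L(G_L)}$ and $p_\infty=e^{\mathcal L(\bar G)}$. We study the *advantage* and the *distortion*,

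$$\mathcal A=\frac1{PY}\log\frac{p_N}{p_\infty},\qquad \delta(G)=\big\|\bar\Sigma^{-1/2}(G-\bar G)\bar\Sigma^{-1/2}\big\|_{\rm op},$$

where $\bar\Sigma=\bar G+\sigma^2I$. By the chain rule, $\mathcal A$ is the average gain in predictive log-probability when each datapoint is predicted from its predecessors.

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and $\sigma$ and may differ at each occurrence. We always assume $P\ge P_0(L,\sigma)$. The number of outputs is arbitrary.

## 3. The prior view: how far the kernel can move

Each kernel entry has prior variance $O(1/N)$, but this alone does not tell us what the network can learn. The likelihood is sensitive to small eigenvalues, and it can raise the probability of an event by a factor exponential in $PY$. We therefore need a relative bound that holds far into the tail.

**Theorem 1.** *For either nonlinearity, every dataset, $t\ge P$ and $N\ge CtD^2$, with prior probability at least $1-e^{-t}$,*

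$$\delta(G_L)\le CD\sqrt{t/N}.$$

The proof is in Appendix B. It rests on Lemma 1 of Appendix A: distorting one bottleneck by $\varepsilon$ in Frobenius norm changes the logarithm of every quadratic form of $\Sigma$ by at most $CD\varepsilon$.

For sinusoidal units, the lemma follows by truncating a power series. This fails for ReLU, whose coefficients decay only polynomially. Instead, we rewrite the distortion as a change of Gaussian measure. For a stack of ReLU layers this leaves an error term, which we control using the auxiliary nonlinearity $|t|+t\log|t|$.

## 4. The posterior view: what the data can gain

The posterior results are governed by the single ratio

$$\Theta=YPD^2/N.$$

**Theorem 2.** *For either nonlinearity and $N\ge CP$, every dataset satisfies*

$$-CP/N\ \le\ \mathcal A\ \le\ C\min(1,\Theta).$$

*There are $n$ and $\gamma$, independent of $N$ and $Y$, for which the circle dataset satisfies $\mathcal A\ge c\min(1,\Theta)$.*

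The two directions differ. When $\Theta\le1$, the largest possible gain exceeds the largest possible loss by a factor of at least $cYD^2$. The same ratio $\Theta$ decides whether the kernel is learned.

**Theorem 3.** *For either nonlinearity and $N\ge CP$, the following hold under the posterior.*

*(a) If $\Theta\le c$, then on every dataset $\delta(G_L)\le C\sqrt\Theta$ with probability at least $1-e^{-PY}$.*

*(b) On the circle dataset of Theorem 2, $\delta(G_L)\ge c\min(1,\Theta)$ with probability at least $1-e^{-cPY\min(1,\Theta)}$.*

*(c) If $N\ge CPY$, then on every dataset $\max_\ell\|S_\ell-I\|_{\rm op}\le C\sqrt{PY/N}$ with probability at least $1-e^{-PY}$.*

Both theorems are proved in Appendix C. As $P\to\infty$ with $N\ge CP$, parts (a) and (b) show that the distortion vanishes in posterior probability, uniformly over datasets, exactly when

$$\frac NY\gg P\log^2P\quad\text{(ReLU)},\qquad\qquad \frac NY\gg P\Big(\frac{\log P}{\log^{(L+1)}P}\Big)^2\quad\text{(sinusoidal)}.$$

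Part (c) shows where the linear picture breaks down. Once $N/Y\gg P$, every bottleneck is nearly an isometry. In a linear network this fixes the kernel, because $\|S_\ell-I\|_{\rm op}\le\varepsilon<1$ gives $(1-\varepsilon)^LG_0\preceq G_L\preceq(1+\varepsilon)^LG_0$. In our nonlinear networks, the advantage and the distortion on the circle dataset stay bounded away from zero throughout $P\ll N/Y\le PD^2$.

### 4.1 Bottleneck networks and finite networks

Bottleneck networks were proposed as a model of ordinary finite networks, which apply $\phi$ directly to the $N$ channels $A_\ell$, so that $G_\ell=\phi(A_\ell)\phi(A_\ell)^T/N$. The two have the same infinite limit. Since Theorem 2 covers every dataset, one example suffices to separate them.

**Proposition 4.** *There is a dataset with labels in $\{0,1\}$ on which the ordinary ReLU network with $L$ hidden layers of width $N$ has $\mathcal A\ge c$ whenever $CP\le N\le cYP^2/\log^2P$.*

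Thus, for $P\log^2P\ll N/Y\ll P^2/\log^2P$, the finite network can have a constant advantage, while the advantage of the bottleneck network vanishes on every dataset. The finite network does this by specialising two neurons (Appendix D). The mechanism is familiar from the physics literature (Rubin et al., 2025). Theorem 2 shows that bottlenecks have no substitute for it at these widths.

## 5. Related work

Agrawal et al. (2020) introduced bottleneck networks independently, and observed empirically that the evidence can peak at a finite width. Pleiss and Cunningham (2021) proved that deep Gaussian processes collapse to Gaussian processes as they widen. Hron et al. (2020) and Trevisan (2023) proved posterior convergence for ordinary networks, the latter with rates in the width. These results fix the dataset. In contrast, our bounds are uniform over datasets, and the order of the largest gain is sharp jointly in $P$, $Y$ and $N$.

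For linear networks, the role of $P/N$ is well understood (Li and Sompolinsky, 2021; Hanin and Zlokapa, 2023; Bassetti et al., 2024). Hanin and Jiang (2026) treat shaped activations, which are nearly linear. Baglioni et al. (2026) study nonlinear networks with $P\propto N$ through an approximate Wishart ansatz, using the layerwise decomposition that also appears in Appendix B. Yang et al. (2023) retain kernel learning by taking $Y\propto N$. We are not aware of an earlier sharp threshold for nonlinear bottleneck networks.

Technically, the closest work is Rubin et al. (2025). They bound posterior probabilities by prior ones, as we do for Theorem 3. They also argue heuristically that amplifying a feature amplifies its powers, which is the idea behind our toy example. The Hermite description of kernels comes from Daniely et al. (2016), and the branching-process description from Liang and Tran-Bach (2022). Our estimates for ReLU coefficients follow the singularity analysis of Chen and Xu (2021); see also Bietti and Bach (2021). Polynomial obstructions to learning halfspaces with kernels, as in Appendix D, appear in Daniely et al. (2014).

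## 6. Conclusions

At fixed depth and noise level, and for $N\ge CP$, bottlenecks gain at most order $\min(1,YPD^2/N)$ nats per label on bounded data, and a wave on a circle attains this order. This turns the fixed-data criterion $N/Y\to\infty$ into a sharp threshold for two nonlinear models.

Our results concern the most favourable dataset, and our examples have input dimension $P+2$. The gain on natural data may be much smaller. We have not determined how the constants depend on depth or noise, and we do not claim that the range in Proposition 4 is optimal.

## A. Sensitivity of the kernel map

Write $k_m(\rho)=\sum_rb_r\rho^r$ for the $m$-fold composition of $k$. For both nonlinearities, $b_r\ge0$ and $\sum b_r=\sum rb_r=1$. Put $s_r=\sqrt{(r+1)(r+2)}$.

Fix $1\le m\le L$ and a $P\times P$ matrix $Z$ whose rows satisfy $0<|z_i|^2\le B$, with $B$ a constant. Define

$$G(S)=\kappa^m(ZSZ^T)\qquad\text{on}\qquad\mathcal S=\{S: I/4\preceq S\preceq4I\}.$$

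**Lemma 1.** *Let $\dot G$ be the derivative of $G$ at $S\in\mathcal S$ in a symmetric direction $\Delta$ with $\|\Delta\|_F=1$. For all $u\in\mathbb R^P$ and all $i$,*

$$\text{(a)}\ \ |u^T\dot Gu|\le CD\,u^T(G+\sigma^2I)u,\qquad\qquad\text{(b)}\ \ |e_i^T\dot Gu|\le C\,(u^TGu)^{1/2}.$$

Replacing $z_i$ by $S^{1/2}z_i$ and $\Delta$ by $S^{-1/2}\Delta S^{-1/2}$ changes $B$ and $\|\Delta\|_F$ by at most a factor of four. We may therefore take $S=I$. Write $Q(u)=u^TGu$ and $\Delta_{ij}=z_i^T\Delta z_j$. We will use the fact that contracting two indices of a tensor against $\Delta$ does not increase its Euclidean norm.

### A.1 Coefficients of the deep ReLU kernel

We have $k(0)=1/\pi$, $k'(0)=1/2$ and $k''(\rho)=1/(\pi\sqrt{1-\rho^2})$. Hence the even coefficients of $k$ have order $(r+1)^{-5/2}$. We claim that for $m\ge2$ and all $r$,

$$b_r\asymp(r+1)^{-5/2},\qquad|b_r-b_{r+2}|\le C(r+1)^{-7/2}.\tag2$$

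For the lower bound, $k_{m+1}=k\circ k_m$ dominates $k_m/2+k_m^2/(2\pi)$ coefficientwise. Moreover, $k^2$ dominates $\rho$ times the even part of $k$. This gives the bound for $m=2$, and induction gives the rest.

For the upper bounds, let $z$ lie in the open complex unit disc and put $\omega=|1-z^2|$. There $|k|<1$, $|k_m'|\le1$ and $|1+k|\ge2/\pi$. The ratio $(1-k(z))/(1-z)$ extends continuously to the closed disc and equals one at $z=1$. It vanishes nowhere else, since $\operatorname{Re}(1-k(z))\ge\operatorname{Re}(1-z)/2$. Thus $|1-k(z)^2|\ge c\omega$.

It follows that

$$|k_m^{(q)}(z)|\le C\omega^{3/2-q},\qquad q=2,3,4.\tag3$$

For $m=1$ this is explicit. For the inductive step, apply the higher chain rule to $k_m\circ k$. A factor that is a derivative of order $p$ is $O(\omega^{1-p})$, and it gains a further $\omega^{1/2}$ if $p\ge2$. In each term the exponents $1-p$ sum to $1-q$, and at least one factor has $p\ge2$. This proves (3).

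By Cauchy's formula on $|z|=1-1/r$, an analytic function bounded by $C\omega^{-3/2}$ has $r$th coefficient $O(r^{1/2})$. Applying this to $k_m'''$ and to the fourth derivative of $(1-z^2)k_m$ completes the proof of (2).

### A.2 Proof of Lemma 1 for ReLU

By homogeneity we can absorb $|z_i|$ into $u_i$, so we assume $|z_i|=1$. Let $\rho_{ij}=z_i\cdot z_j$ and $T_r(u)=\sum_iu_iz_i^{\otimes r}$. Then $Q(u)=\sum_rb_r|T_r(u)|^2$. Differentiating $\kappa^m(K)_{ij}=\sqrt{K_{ii}K_{jj}}\,k_m(K_{ij}/\sqrt{K_{ii}K_{jj}})$ gives

$$\dot G_{ij}=\sum_rb_r\Big[r\Delta_{ij}\rho_{ij}^{r-1}-\tfrac{r-1}2(\Delta_{ii}+\Delta_{jj})\rho_{ij}^r\Big].\tag4$$

**Factorising the kernel.** Suppose $m\ge2$. Let $\eta(t)=|t|+t\log|t|$, and let $\eta_r$ be its coefficients in the orthonormal Hermite basis. The identity $t\eta'-\eta=t$ gives

$$(r-1)\eta_r+s_r\eta_{r+2}=\mathbf 1_{r=1}.\tag5$$

Here $\eta_0=\sqrt{2/\pi}$, $\eta_3=1/\sqrt6$, and $\eta_1=1+\mathbb E\log|g|\approx0.365$ for standard normal $g$. Since $(r-1)/s_r=1-5/(2r)+O(r^{-2})$, we obtain $\eta_r^2\asymp(r+1)^{-5/2}\asymp b_r$ for all $r$.

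Define $\psi$ by the Hermite coefficients $\psi_r=b_r/\eta_r$. Then $\psi_r^2\asymp b_r$ as well. For $m=1$, take $\psi=\eta=\phi$, which satisfies (5) with right-hand side zero. In both cases $\psi_r\eta_r=b_r$, and $\eta$ has a finite Gaussian fourth moment.

**Changing measure.** Let $w$ be a standard Gaussian vector and $\chi=\frac12(w^T\Delta w-\operatorname{tr}\Delta)$. Integration by parts gives $\mathbb E[F\chi]=\frac12\mathbb E\operatorname{tr}(\Delta\nabla^2F)$ for polynomial $F$. Therefore

$$\Gamma_{ij}:=\mathbb E[\psi(w\cdot z_i)\eta(w\cdot z_j)\chi]=\sum_r\Big[rb_r\Delta_{ij}\rho_{ij}^{r-1}+\tfrac{s_r}2\big(\psi_{r+2}\eta_r\Delta_{ii}+\psi_r\eta_{r+2}\Delta_{jj}\big)\rho_{ij}^r\Big].$$

To justify this, first truncate $\psi$ to a polynomial, so that only finitely many $\eta_r$ contribute. Then pass to the limit, using that $\eta(w\cdot z_j)\chi\in L^2$ and that the summands are $O(r^{-3/2})$.

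Subtracting from (4),

$$\dot G_{ij}-\Gamma_{ij}=-\tfrac12\sum_r(\alpha_r\Delta_{ii}+\beta_r\Delta_{jj})\rho_{ij}^r,$$

where $\alpha_r=(r-1)b_r+s_r\psi_{r+2}\eta_r$ and $\beta_r=(r-1)b_r+s_r\psi_r\eta_{r+2}$. Both vanish when $m=1$. When $m\ge2$ and $r\ne1$, equation (5) gives

$$\beta_r=0,\qquad\alpha_r=(r-1)b_r-\frac{(r+1)(r+2)}{r-1}\,b_{r+2}.$$

By (2), $|\alpha_r|+|\beta_r|\le C\sqrt{b_rb_{r+2}}$ for every $r$. Also $|\sum_{ij}u_iv_j\Delta_{ii}\rho_{ij}^r|\le|T_{r+2}(u)|\,|T_r(v)|$, and symmetrically for $\Delta_{jj}$. Cauchy–Schwarz gives

$$|u^T(\dot G-\Gamma)v|\le C\sqrt{Q(u)Q(v)}.$$

**Bounding the main term.** Put $\Psi_u=\sum_iu_i\psi(w\cdot z_i)$ and $H_v=\sum_iv_i\eta(w\cdot z_i)$. Then $\|\Psi_u\|_2^2=\sum_r\psi_r^2|T_r(u)|^2\le CQ(u)$, and likewise $\|H_v\|_2^2\le CQ(v)$. Since $u^T\Gamma v=\mathbb E[\Psi_uH_v\chi]$,

$$|u^T\dot Gv|\le C\sqrt{Q(u)}\,\big(\|H_v\chi\|_2+\sqrt{Q(v)}\big).$$

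Diagonalising $\Delta$ shows that $\mathbb Ee^{|\chi|/2}\le C$. For $v=e_i$ we have $\|H_v\chi\|_2\le\|\eta\|_4\|\chi\|_4\le C$, which proves (b).

For general $v$, we have $\|H_v\|_4\le C\sqrt P|v|$. Splitting at $|\chi|=t$,

$$\|H_v\chi\|_2^2\le Ct^2Q(v)+CP|v|^2e^{-ct}.$$

Taking $t=C\log P$ and $v=u$ proves (a). ∎

### A.3 Proof of Lemma 1 for sinusoidal units

Here $k_m$ is the generating function of $R_m$, the $m$th generation of a branching process with Poisson(1) offspring and $R_0=1$. Let $R=R_{m-1}$, and let $J$ be Poisson with mean $BR$ given $R$. For large $n$,

$$\Pr(J\ge n)\le e^{-\frac14n\log^{(m)}n},\qquad\Pr(R_m=n)\ge e^{-Cn\log^{(m)}n}.\tag6$$

For the first bound, put $g(t)=e^t-1$. Then $\log\mathbb Ee^{tJ}=g^{\circ(m-1)}(Bg(t))$, which is at most $n$ when $t=\frac12\log^{(m)}n$. Now apply Markov's inequality. The case $B=1$ bounds the tail of $R_m$.

The second bound is immediate for $m=1$. For $m>1$, let $p=\lceil n/\log^{(m-1)}n\rceil$. By induction $\Pr(R_{m-1}=p)\ge e^{-Cn}$. The step from $p$ to $n$ has probability $e^{-p}p^n/n!\ge e^{-n}(p/n)^n$, which completes the induction.

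We have $G_{ij}=\mathbb Ee^{-R|z_i-z_j|^2/2}$, so

$$\dot G_{ij}=\mathbb E\Big[R\big(\Delta_{ij}-\tfrac12\Delta_{ii}-\tfrac12\Delta_{jj}\big)e^{-R|z_i-z_j|^2/2}\Big].$$

Redefine $T_r(u)=(R^r/r!)^{1/2}\sum_iu_ie^{-R|z_i|^2/2}z_i^{\otimes r}$. Expanding $e^{Rz_i\cdot z_j}$ gives $Q(u)=\mathbb E\sum_r|T_r(u)|^2$ and

$$\begin{aligned}|u^T\dot Gv|&\le\mathbb E\sum_r\Big[r|T_r(u)||T_r(v)|+\tfrac{s_r}2|T_{r+2}(u)||T_r(v)|+\tfrac{s_r}2|T_r(u)||T_{r+2}(v)|\Big]\\&\le2\sqrt{Q(u)}\,\Big(\mathbb E\sum_r(r+2)^2|T_r(v)|^2\Big)^{1/2}.\end{aligned}$$

The numbers $|T_r(e_i)|^2$ are Poisson probabilities with mean $R|z_i|^2\le BR$. For $v=e_i$, the last expectation is therefore at most $\mathbb E(J+2)^2\le C$, which proves (b).

In general $|T_r(v)|^2\le|v|^2\sum_i|T_r(e_i)|^2$. Splitting at $r=n$ bounds the expectation by

$$(n+2)^2Q(v)+P|v|^2\,\mathbb E[(J+2)^2;J>n].$$

Take $n=\lceil16D\rceil$, so that $n\log^{(m)}n\ge(16-o(1))\log P$. By (6) and Cauchy–Schwarz, the second term is at most $C|v|^2$. This proves (a). ∎

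## B. Proofs for the prior view

In Appendices B and C.1 we allow $|x_i|^2\le2$, and we assume $N\ge CP$. We use three standard facts about a standard Gaussian matrix $V\in\mathbb R^{P\times N}$ (Boucheron et al., 2013; Davidson and Szarek, 2001).

- If $f$ is $M$-Lipschitz in Frobenius norm, then $\log\mathbb Ee^{\lambda(f(V)-\mathbb Ef(V))}\le\lambda^2M^2/2$.
- For Lipschitz $f$, $\operatorname{Var}f(V)\le\mathbb E\|\nabla f(V)\|_F^2$ (the Poincaré inequality).
- With probability at least $1-2e^{-t^2/2}$, all singular values of $V$ lie within $\sqrt P+t$ of $\sqrt N$.

### B.1 Clipping the bottlenecks

Let $\tilde S$ be $S=VV^T/N$ with its eigenvalues clipped to $[1/4,4]$. Then $\Pr(\tilde S\ne S)\le2e^{-N/32}$.

The map $V\mapsto\tilde S$ is $4/\sqrt N$-Lipschitz. Indeed, it projects $V/\sqrt N$ onto the operator-norm ball of radius two, applies $A\mapsto AA^T$, and then projects onto the convex set $\{S\succeq I/4\}$.

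Let $\tilde G_\ell$ be the kernels obtained by clipping every bottleneck. Their diagonal entries lie in $(0,2\cdot4^L]$, and $\tilde G_L=G_L$ except with probability $2Le^{-N/32}$.

**Lemma 2.** *The matrix $\Xi=G(\tilde S)-G(I)$ satisfies $\|\mathbb E\Xi\|_{\rm op}\le CP/N$ and $\mathbb E\|\Xi\|_F^2\le CP^2/N$.*

*Proof.* The entry $G_{ij}(S)$ depends only on the compression $S'$ of $S$ to a plane containing $z_i$ and $z_j$. As a function of $S'$, its gradient is bounded and Lipschitz, uniformly in $z_i$ and $z_j$.

This is clear for sinusoidal units. For ReLU, the entry is $|S'^{1/2}z_i|\,|S'^{1/2}z_j|\,k_m(\cos(\vartheta_i-\vartheta_j))$, where $\vartheta_i$ is the polar angle of $S'^{1/2}z_i$. The norms and angles have uniformly bounded first and second derivatives, by homogeneity and compactness. The function $\vartheta\mapsto k_m(\cos\vartheta)$ has a Lipschitz derivative by (3).

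Without clipping, $\mathbb ES'=I$ and $\mathbb E\|S'-I\|_F^2=6/N$. Clipping changes these moments by $O(e^{-cN})$. Taylor's theorem gives $|\mathbb E\Xi_{ij}|\le C/N$ and $\mathbb E\Xi_{ij}^2\le C/N$, which imply the claims. ∎

### B.2 Combining the layers

The matrices $U_\ell=\kappa^{L-\ell}(\tilde G_\ell)$ run from $U_0=\bar G$ to $U_L=\tilde G_L$. Conditionally on the earlier layers,

$$U_{\ell-1}=G(I),\qquad U_\ell=G(\tilde S_\ell),\qquad\text{with }Z=\tilde G_{\ell-1}^{1/2},\ m=L-\ell+1.$$

Suppose that, for every such $Z$ and $m$, the function $f(S)=F(G(S))$ is $M$-Lipschitz on $\mathcal S$ and satisfies $\mathbb Ef(\tilde S)-f(I)\le\beta$. Applying Gaussian concentration one layer at a time gives, for $\lambda\ge0$,

$$\log\mathbb Ee^{\lambda(F(\tilde G_L)-F(\bar G))}\le L\big(\lambda\beta+8\lambda^2M^2/N\big).\tag7$$

### B.3 Proof of Theorem 1

Fix $u\ne0$ and take $F(G)=\log u^T(G+\sigma^2I)u$. Lemma 1(a) gives $M=CD$.

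Let $\zeta=f(\tilde S)-f(I)$. Lemma 2 gives $\mathbb Ee^\zeta=1+O(P/N)$, and concentration gives $0\le\log\mathbb Ee^\zeta-\mathbb E\zeta\le8M^2/N$. Hence $|\mathbb E\zeta|\le CP/N$.

Apply (7) to $F$ and $-F$. With probability at least $1-2e^{-5t}$,

$$|F(\tilde G_L)-F(\bar G)|\le CD\sqrt{t/N}\le1.$$

Take a union bound over $u=\bar\Sigma^{-1/2}v$, where $v$ ranges over a $\frac14$-net of the unit sphere with at most $9^P$ points. The operator norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net, so $\delta(\tilde G_L)\le CD\sqrt{t/N}$. Including the clipping event, the failure probability is at most $2\cdot9^Pe^{-5t}+2Le^{-N/32}\le e^{-t}$. ∎

## C. Proofs for the posterior view

With $\mathcal L_{\max}=-\frac{PY}2\log(2\pi\sigma^2)$, every kernel satisfies

$$0\le\mathcal L_{\max}-\mathcal L(G)\le Y(P+\operatorname{tr}G)/(2\sigma^2).\tag8$$

### C.1 Theorem 2: bounds for every dataset

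Put $u_\nu=\Sigma^{-1}y_\nu$. Whenever $G$ and $G+\Xi$ are positive semidefinite,

$$\mathcal L(G+\Xi)-\mathcal L(G)=\tfrac12\sum_\nu u_\nu^T\Xi u_\nu-\tfrac Y2\operatorname{tr}(\Sigma^{-1}\Xi)+\mathcal R,\qquad-\frac{\sum_\nu|\Xi u_\nu|^2}{2\sigma^2}\le\mathcal R\le\frac{Y\|\Xi\|_F^2}{4\sigma^4}.\tag9$$

Indeed, the quadratic term has the exact remainder $-\frac12\sum_\nu(\Xi u_\nu)^T(\Sigma+\Xi)^{-1}\Xi u_\nu$. The second derivative of $-\log\det$ along the segment lies in $[0,\|\Xi\|_F^2/\sigma^4]$.

Take $G=G(I)$ and $\Xi$ as in Lemma 2. Since $|u_\nu|^2\le CP$ and $\operatorname{tr}\Sigma^{-1}\le CP$, the linear terms in (9) have expectation $O(YP^2/N)$.

**Upper bound.** By Lemma 1(a), $S\mapsto\mathcal L(G(S))$ is Lipschitz with $M=CDYP$. By (9) and Lemma 2, we may take $\beta=CYP^2/N$. Using (7) with $\lambda=1$, and (8) on the clipping event,

$$p_N/p_\infty\le e^{CY^2P^2D^2/N}+2Le^{-N/32+CPY}.$$

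This gives $\mathcal A\le C\Theta$ when $N\ge CPY$. For smaller $N$ we have $\Theta\ge c$, and (8) always gives $\mathcal A\le C$.

**Lower bound.** For $u=u_\nu$, the Poincaré inequality and Lemma 1(b) give

$$\operatorname{Var}(e_i^T\Xi u)\le\frac CN\,\mathbb E\,u^TG(\tilde S)u=\frac CN\,u^T(G+\mathbb E\Xi)u\le\frac{CP}N.$$

Also $|(\mathbb E\Xi)u|^2\le CP^3/N^2$. Thus $\mathbb E|\Xi u|^2\le CP^2/N$, with no factor of $D$. Summing (9) over the layers gives $\mathbb E\mathcal L(\tilde G_L)\ge\mathcal L(\bar G)-CYP^2/N$.

To remove the clipping, note that $\mathbb E(\operatorname{tr}G_L)^2\le CP^2$. Each diagonal entry equals one for sinusoidal units, and for ReLU it is $|x_i|^2$ times a product of $L$ independent $\chi_N^2/N$ variables. By (8) and Cauchy–Schwarz, removing the clipping costs at most $CYPe^{-N/64}$. Therefore

$$\mathbb E\mathcal L(G_L)\ge\mathcal L(\bar G)-CYP^2/N.\tag{10}$$

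Jensen's inequality now gives $\mathcal A\ge-CP/N$. ∎

### C.2 Theorem 2: the circle dataset

**Choosing the parameters.** Let $b_r$ be the coefficients of $k_L$. Take $n=2\lfloor c_0D\rfloor$ with $c_0$ a small constant. Then $Pb_n4^{-n}\ge1$, by Appendix A.1 for ReLU and by (6) for sinusoidal units.

Let $\pi_{r,q}$ be the probability that a simple random walk on $\mathbb Z/P\mathbb Z$, started at zero, is at $q$ after $r$ steps. The circulant matrix with entries $\cos^r(\theta_i-\theta_j)$ has eigenvalue $P\pi_{r,q}$ at frequency $q$. Since $n<P/2$, we have $\pi_{r,n}=0$ for $r<n$, while $\pi_{n,n}\ge2^{-n}$. By continuity, we can choose $\gamma\in(0,\frac12]$ with

$$P\sum_rb_r\gamma^r\pi_{r,n}=1.$$

**Stretching the inputs.** Multiply the first two coordinates in (1) by $\sqrt{1+\varepsilon}$, where $0\le\varepsilon\le1/n$. The infinite network's kernel becomes

$$\bar G^\varepsilon_{ij}=\tau_\varepsilon\mathbf 1_{i=j}+\sum_ra_r(\varepsilon)\cos^r(\theta_i-\theta_j),\qquad a_r(0)=b_r\gamma^r.$$

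Its eigenvalues are $\tau_\varepsilon+\lambda_q(\varepsilon)$, where $\lambda_q(\varepsilon)=P\sum_ra_r(\varepsilon)\pi_{r,q}$. We claim that

$$|\tau_\varepsilon-\tau_0|\le\varepsilon,\qquad\sum_r(a_r(\varepsilon)-a_r(0))_+\le\varepsilon,\qquad\lambda_n(\varepsilon)\ge1+n\varepsilon/5.\tag{11}$$

For ReLU, put $\gamma'=\gamma(1+\varepsilon)/(1+\gamma\varepsilon)$. Then

$$a_r(\varepsilon)=(1+\gamma\varepsilon)b_r\gamma'^r,\qquad\tau_\varepsilon=(1+\gamma\varepsilon)(1-k_L(\gamma')).$$

All three claims follow from $1+\varepsilon/3\le\gamma'/\gamma\le1+\varepsilon$ and $0\le k_L'\le1$ on $[0,1]$.

For sinusoidal units, $\tau_\varepsilon=\tau_0$. With $R=R_{L-1}$,

$$a_r(\varepsilon)=\mathbb E\Big[\frac{e^{-R}(R\gamma)^r}{r!}\,e^{-R\gamma\varepsilon}(1+\varepsilon)^r\Big].$$

The sum in (11) is at most $k_L(\gamma+\gamma\varepsilon)-k_L(\gamma)\le\varepsilon$. For $r\ge n$,

$$e^{-R\gamma\varepsilon}(1+\varepsilon)^r\ge1+\tfrac\varepsilon2(n-R)\ge1+\tfrac{n\varepsilon}4-\tfrac\varepsilon2R\,\mathbf 1_{R>n/2}.$$

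Hence $\lambda_n(\varepsilon)\ge1+n\varepsilon/4-\varepsilon P\,\mathbb E[R;R>n/2]$. The expectation is zero for $L=1$. For $L\ge2$ it is $o(1/P)$ by (6), because $n\log^{(L-1)}n\gg\log P$. This proves (11).

**Comparing gain and cost.** Each label vector has squared norm $P/2$ and is an eigenvector of $\bar G^\varepsilon+\sigma^2I$. Its eigenvalue starts at no more than $2+\sigma^2$ and, by (11), rises by at least $n\varepsilon/10$. The increases of all the eigenvalues sum to at most $2P\varepsilon$, so the log-determinant rises by at most $2P\varepsilon/\sigma^2$. As $n$ is large, there is a constant $c_1>0$ with

$$\mathcal L(\bar G^\varepsilon)-\mathcal L(\bar G)\ge c_1YPn\varepsilon.$$

For any distribution $\mathbb Q$ on the weights, Jensen's inequality gives

$$\log p_N\ge\mathbb E_{\mathbb Q}\mathcal L(G_L)-\mathrm{KL}(\mathbb Q\,\|\,\text{prior}).\tag{12}$$

Let $\mathbb Q$ be the prior with the variance of the first two rows of $W$ raised to $1+\varepsilon$. Its divergence is $N(\varepsilon-\log(1+\varepsilon))\le N\varepsilon^2/2$. Under $\mathbb Q$, the kernels have their prior law for the stretched inputs. Applying (10) to those inputs,

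$$\mathcal A\ge c_1n\varepsilon-\frac{N\varepsilon^2}{2PY}-\frac{CP}N.$$

Choose $\varepsilon=\min(1/n,\ c_1YPn/N)$. The first two terms then total at least $\frac{c_1}2\min(1,c_1YPn^2/N)$. The last term is at most half of this once $N/P$ and $n$ exceed suitable constants. ∎

### C.3 Proof of Theorem 3

By (8) and (10), $p_N\ge e^{\mathcal L_{\max}-C_1PY}$ for some constant $C_1$. The posterior probability of any event is therefore at most $e^{C_1PY}$ times its prior probability.

Part (a) follows from Theorem 1 with $t=(C_1+1)PY$. Part (c) follows from the singular-value bound with $t=C\sqrt{PY}$.

For (b), suppose $\delta(G)\le\varepsilon\le\frac12$. Then $(1-\varepsilon)\bar\Sigma\preceq\Sigma\preceq(1+\varepsilon)\bar\Sigma$, so $\mathcal L(G)\le\mathcal L(\bar G)+C\varepsilon PY$. The posterior probability that $\delta(G_L)\le\varepsilon$ is thus at most $e^{PY(C\varepsilon-\mathcal A)}$. Take $\varepsilon$ to be a small multiple of $\min(1,\Theta)$ and use Theorem 2. ∎

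## D. Proof of Proposition 4

**The dataset.** Put $m=\lceil\log_2P\rceil$ and $n=20m$. Let $\mathcal Z=\{\sin((j-\frac12)\pi/n):j\in\mathbb Z\}$. Every $s\in\mathcal Z$ has $|s|\ge1/n$.

No polynomial $q$ of degree at most $m$ is within $\frac14$ of $\mathbf 1_{s>0}$ on $\mathcal Z$. To see this, let $M=\sup_\theta|q(\sin\theta)|$. Bernstein's inequality bounds the derivative of this trigonometric polynomial by $mM$. Hence $M\le\frac54+\frac\pi{40}M$, so $M<1.4$. The change between $\theta=\pm\pi/(2n)$ is then below $0.22$, whereas it must be at least $\frac12$.

By duality, there is a signed measure $\mu$ on $\mathcal Z$ with $\sum_s|\mu(s)|=1$ that annihilates these polynomials and has $\sum_{s>0}\mu(s)\ge\frac14$. Form a list $s_1,\dots,s_P$ in which each $s$ appears $P_s\ge\max(1,P|\mu(s)|/2)$ times. Give every output the labels $y$, where

$$x_i=\tfrac12\big(s_i,\ 1,\ \sqrt{3-s_i^2}\,e_i\big),\qquad y_i=\mathbf 1_{s_i>0}.$$

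**The infinite network.** Let $v_i=P\mu(s_i)/P_{s_i}$, so that $|v_i|\le2$ and $v\cdot y\ge P/4$. The kernel $\bar G$ is $k_L((1+s_is_j)/4)$ plus a diagonal matrix with entries in $[0,1]$. The measure $\mu$ annihilates the powers up to $m$, so $v^T\bar Gv\le P^22^{-m}+4P\le5P$. By Cauchy–Schwarz,

$$y^T\bar\Sigma^{-1}y\ge(v\cdot y)^2/v^T\bar\Sigma v\ge c_2P.$$

**The finite network.** For unit inputs, each prior kernel entry differs from its infinite-width value by $O(1/N)$ in mean square. This follows by induction over layers. Conditionally on the previous layer, the entry is an average of $N$ IID terms with mean $\kappa(G_{\ell-1})_{ij}$. Their second moment is bounded by a constant times the larger squared diagonal entry. Finally, on $2\times2$ blocks, $\kappa$ is Lipschitz near unit diagonal and grows linearly.

Let $h(x)$ be the activities of layer $L-1$ divided by $\sqrt N$, with $h(x)=x$ if $L=1$. A last-layer neuron computes $\phi(w\cdot h(x))$, where $w$ is standard Gaussian. Let $f_1,f_2$ be the first two coordinate vectors of the input space, and put

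$$d_1=h(f_1)-h(-f_1),\qquad d_2=h(f_2)/k_{L-1}(\tfrac12),\qquad\xi=2^{-L}/n,$$

where $k_0$ is the identity. Up to mean-square error $O(1/N)$, we have $d_2\cdot h(x_i)=1$ and $d_1\cdot h(x_i)=g_i$, where $g_i=k_{L-1}(s_i/2)-k_{L-1}(-s_i/2)$. The linear coefficient of $k_{L-1}$ is at least $2^{1-L}$. Hence $g_i$ has the sign of $s_i$ and $|g_i|\ge2\xi$, which gives

$$\phi(g_i+\xi)-\phi(g_i)=\sqrt2\,\xi y_i.$$

Let $\mathbb Q$ shift the weights of two last-layer neurons by $T(d_1+\xi d_2)$ and $Td_1$. Here $T^2=n^2N/(\varepsilon P)$, and $\varepsilon$ is a small constant. The divergence of $\mathbb Q$ from the prior is at most $CT^2$.

Write $G_L=HH^T$, so that $y^T\Sigma^{-1}y=\min_\beta(|\beta|^2+|y-H\beta|^2/\sigma^2)$. Give the two neurons the coefficients $\pm\sqrt N/(\sqrt2T\xi)$ and the others zero. Their preactivations differ from $T(g_i+\xi)$ and $Tg_i$ by $O(1+T^2/N)$ in mean square. Therefore

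$$\mathbb E_{\mathbb Q}\,y^T\Sigma^{-1}y\le Cn^2\big(N/T^2+P/T^2+P/N\big)\le C(\varepsilon P+n^2).$$

The other $N-2$ neurons keep their prior law. By concavity, the expected log-determinant with only those neurons is at most

$$\log\det(\mathbb E_{\rm prior}G_L+\sigma^2I)\le\log\det\bar\Sigma+\|\bar\Sigma^{-1}\|_F\|\mathbb E_{\rm prior}G_L-\bar G\|_F\le\log\det\bar\Sigma+CP\sqrt{P/N}.$$

The two shifted neurons add a matrix of rank at most two, with expected trace at most $CP(1+T^2)/N$. They therefore add at most $2\log(Cn^2/\varepsilon)$ to this expectation. Substituting into (12),

$$\mathcal A\ge\frac{c_2}2-C\varepsilon-C\sqrt{\frac PN}-\frac{C\big(n^2+\log(1/\varepsilon)\big)}P-\frac{Cn^2N}{\varepsilon YP^2}.$$

Choose $\varepsilon$ small, and then choose $P_0$ and the constants in $CP\le N\le cYP^2/\log^2P$. The right-hand side is then at least $c_2/4$. ∎
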